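# Estimating Networks With Sparse Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Gaussian graphical model that is constant between unknown partition boundaries. Suppose that a jump of size $\kappa\le1$ alters $s$ entries of the $p\times p$ precision matrix and lies $\Delta$ samples from the nearest other boundary. We show that an unknown number of such jumps can each be located with error of order $\kappa^{-2}$ as soon as $\Delta\kappa^2\gtrsim s\log(ep^2/s)+\log(n/\Delta)$. This is the rate of an oracle that knows all the precision matrices. The networks may be dense and arbitrarily ill-conditioned, and the procedure needs no knowledge of $s$, $\kappa$ or $\Delta$. For well-conditioned models, a version running in nearly $O(np^2)$ time has the same guarantee. We also treat large jumps and graph recovery, and we give lower bounds for both the rate and the signal condition.

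## 1 Introduction

The dependence among a set of genes, brain regions or financial assets is often summarized by a network. For Gaussian data, the natural network is the pattern of non-zero entries of the precision matrix. When data are collected over time this network may change, and a change may touch only a small part of a network that is itself large, dense and nearly collinear. One would like to date such a change under conditions on the change alone.

Let $x_1,\dots,x_n\in\mathbb R^p$ be independent, with $p\ge2$. Unknown boundaries $1=T_0<T_1<\dots<T_B=n+1$ define blocks $\mathcal B^j=\{T_{j-1},\dots,T_j-1\}$, and
$$x_i\sim\mathcal N_p(0,\Sigma^j),\qquad i\in\mathcal B^j. \tag{1}$$
The matrices $\Sigma^j$ are positive definite, consecutive ones are distinct, and $\Omega^j=(\Sigma^j)^{-1}$. For $1\le j<B$, put
$$D_j=\Omega^j-\Omega^{j+1},\qquad E_j=\Sigma^{j+1}-\Sigma^j,\qquad \bar\Sigma_j=\Sigma^j+\Sigma^{j+1}.$$
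The $j$-th jump has spacing $\Delta_j=\min(|\mathcal B^j|,|\mathcal B^{j+1}|)$. Its sparsity $s_j$ is the number of non-zero entries of $D_j$, and its size is
$$\kappa_j=\|\bar\Sigma_j^{-1/2}E_j\bar\Sigma_j^{-1/2}\|_F .$$
For small jumps, $\kappa_j^2$ is comparable to the Kullback–Leibler divergence between the two blocks. When all eigenvalues are bounded above and below, $\kappa_j$ is comparable to $\|D_j\|_F$.

Kolar and Xing (2010) studied model (1) through a fused version of neighborhood selection. Let $\theta^{a,j}$ be the vector of regression coefficients of node $a$ on the other nodes in block $j$, and let $\xi_{\min}=\min_{a,j}\|\theta^{a,j+1}-\theta^{a,j}\|_2$. Their main theorem bounds the boundary error by sequences of larger order than $p\log n/\xi_{\min}^2$. It assumes that $p$ is fixed, that the eigenvalues are bounded, that every node changes at every boundary, and that the estimate has the correct number of blocks. They left the high-dimensional case open.

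Much has been proved since. Roy et al. (2017), Gibberd and Roy (2017), Liu et al. (2021) and Lin et al. (2024) analyze other penalized estimators. Wang et al. (2021) and Moen (2024) measure covariance changes in operator norms. Three papers are closest to ours, and all three assume bounded eigenvalues.

* Kaul et al. (2023) treat one jump between graphs of degree at most $d$. They measure it by $\xi_j^2=\sum_a\|\theta^{a,j+1}-\theta^{a,j}\|_2^2$, allow sub-Gaussian data, and derive a limit distribution.
* Bai and Safikhani (2022) treat several jumps between sparse networks. As summarized by Li et al. (2023), their signal condition is $\Delta\kappa^2\gg\max_j\|\Omega^j\|_0\log(n\vee p)$.
* Li et al. (2023) allow dense networks and a bounded number of jumps.

The table compares the guarantees for well-conditioned models, at a fixed confidence level. In that setting $p\xi_{\min}^2\le\xi^2\lesssim\kappa^2$, by Lemma 1.

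| | Signal condition | Boundary error |
|---|---|---|
| Kolar and Xing (2010) | $\Delta\xi_{\min}^2\gg p\log n$ | just above $p\log n/\xi_{\min}^2$ |
| Kaul et al. (2023) | $\Delta\xi^2\gtrsim pd^2\log^3(n\vee p)$ | $1+p/\xi^2$ |
| Li et al. (2023) | $\Delta\kappa^2\gg p^4\log^2(n\vee p)$ | $\log n/\kappa^2$ |
| This paper | $\Delta\kappa^2\gtrsim s\log(ep^2/s)$ and $\Delta\min(\kappa^2,1)\gtrsim\log(n/\Delta)$ | $1/\kappa^2$ |

Our main result also removes the eigenvalue assumption. For arbitrary positive definite matrices, suppose that
$$\Delta_j\min(\kappa_j^2,1)\ \ge\ C\Big\{s_j\log\frac{ep^2}{s_j}+\log\frac{n}{\Delta_j\delta}\Big\}\qquad\text{for all } j, \tag{2}$$
where $C$ is an absolute constant. Then, outside an event of probability $\delta$, our procedure finds the correct number of blocks, and its $j$-th error has an exponential tail on the scale $1/\min(\kappa_j^2,1)$. Theorem 1 is more general than this, and also covers large jumps that alter far more entries than there are samples.

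The method combines several known ideas. Sparsity of the difference of two precision matrices was exploited by Zhao et al. (2014). Changes in non-sparse regression models were studied by Gao and Wang (2022) and by Cho et al. (2024), whose covariance scanning resembles our fast search. Our statistic is a kernel–target alignment (Cristianini et al., 2001). It is calibrated by rotating the samples, as in Langsrud (2005) and Biswas and Kashlak (2026). Local tests are aggregated from fine to coarse scales as in Baranowski et al. (2019) and Pilliat et al. (2023). The form of the guarantee follows the univariate theory of Verzelen et al. (2023).

The new step is to use rotations for localization as well as for testing. We select a quadratic form by a rule that does not change when the samples next to a boundary are rotated. This lets us analyze the selected form without showing that it estimates any population quantity, which is the step where eigenvalue conditions are usually needed.

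Section 2 describes the procedure, §3 states the results, and §4 discusses their limits. Proofs are in §5, with technical lemmas and the lower bound constructions in the Appendix.

### Notation

We write $[n]=\{1,\dots,n\}$ and $[l:r]=\{l,\dots,r-1\}$. The matrix $X_J$ has rows $x_i^\top$, $i\in J$. The trace inner product is $\langle\cdot,\cdot\rangle$. For a matrix $A$, $\|A\|_0$ is the number of non-zero entries, and $\|A\|_{(k)}$ is the Euclidean norm of the $k$ entries that are largest in absolute value. For a square matrix $K$, put $\mu_J(K)=|J|^{-1}\sum_{i\in J}K_{ii}$.

Let $\psi(k)=k\log(ep^2/k)$ for $1\le k\le p^2$. This function is increasing, $\psi(k)\ge k$, and $\binom{p^2}{k}\le e^{\psi(k)}$. The letters $c$ and $C$ denote positive absolute constants, which may vary between occurrences unless they carry a subscript. We fix $\delta\in(0,1/2]$ and put $L_j=\log\{n/(\Delta_j\delta)\}$. Note that $L_j>1$ and $\sum_j\Delta_j\le n$.

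## 2 Graph estimation via the alignment scan

The log-likelihood ratio between two consecutive blocks is an affine function of $x^\top D_jx$. We therefore search for sparse quadratic forms whose mean changes over time.

A *window* is a pair $w=(m,h)$ such that $h\in\{8,16,32,\dots\}$, $m$ is a multiple of $h$, and $[m-3h:m+3h]\subset[n]$. We identify $w$ with this interval. Cut it, from left to right, into pieces
$$\mathcal L_0,\ \mathcal L,\ \mathcal C,\ \mathcal R,\ \mathcal R_0\qquad\text{of lengths } h,\ h,\ 2h,\ h,\ h,$$
and let $\mathcal I=\mathcal L\cup\mathcal C\cup\mathcal R$. For a symmetric $p\times p$ matrix $A$, define
$$K_w(A)=X_{\mathcal I}AX_{\mathcal I}^\top-\frac{\operatorname{tr}(X_{\mathcal I}AX_{\mathcal I}^\top)}{4h}\,I,\qquad
a_w(A)=\frac{h\{\mu_{\mathcal R}(K_w(A))-\mu_{\mathcal L}(K_w(A))\}}{\|K_w(A)\|_F},$$
with $0/0=0$. Given a set $\mathcal A_w$ of non-zero symmetric candidates, the *score* of the window is
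$$Q_w=\max_{A\in\mathcal A_w}\{a_w(A)-\operatorname{pen}_h(\|A\|_0)\},\qquad
\operatorname{pen}_h(k)=\lambda\sqrt{\frac{\psi(k)+\ell_h}{h}},\qquad \ell_h=\log\frac n{h\delta}. \tag{3}$$

For both candidate sets in §2.1, problem (3) depends on the data only through the Gram matrices $X_J^\top X_J$ of the five pieces. We select a maximizer $\hat A_w$ by a fixed measurable function of these five matrices. The procedure has three steps.

**Step 1: detection.** Visit the windows with $Q_w\ge0$ in order of increasing $h$. Keep a window if it is disjoint from all windows kept so far. Let $\tilde T_1<\dots<\tilde T_{\hat B-1}$ be the centers of the kept windows, and put $\tilde T_0=1$, $\tilde T_{\hat B}=n+1$.

**Step 2: refinement.** For each $j<\hat B$, let $\tilde\Delta_j=\min(\tilde T_j-\tilde T_{j-1},\tilde T_{j+1}-\tilde T_j)$. Let $h$ be the power of two in $(\tilde\Delta_j/10,\tilde\Delta_j/5]$, and let $m$ be a multiple of $h$ nearest to $\tilde T_j$. If $w=(m,h)$ is not a window, or if $Q_w<0$, set $\hat T_j=\tilde T_j$. Otherwise put
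$$K=K_w(\hat A_w),\qquad \hat a=a_w(\hat A_w),\qquad b=\tfrac12\{\mu_{\mathcal L}(K)+\mu_{\mathcal R}(K)\},\qquad \vartheta=8\|K\|_F/\hat a .$$
Obtain $\tilde K$ from $K$ by clipping its eigenvalues to $[-\vartheta,\vartheta]$, and take
$$\hat T_j\in\operatorname*{argmin}_{m-h\le t\le m+h}\ \sum_{i=m-h}^{t-1}(\tilde K_{ii}-b). \tag{4}$$

**Step 3: graphs.** For each $j\le\hat B$, let $h$ be the power of two with $4h\le\tilde T_j-\tilde T_{j-1}<8h$. Take the interval of the form $[ih:(i+1)h]$ that contains $\lfloor(\tilde T_{j-1}+\tilde T_j)/2\rfloor$. Apply to it any graph estimator designed for i.i.d. data, and call the result $\hat G^j$.

### 2.1 Numerical procedure

The *full search* takes $\mathcal A_w$ to be all non-zero symmetric matrices. For a given support, maximizing $a_w$ is a linear least squares problem. The number of supports is exponential, however.

The *thresholded search* uses the outer pieces of the window to propose $O(\log p)$ candidates. Put
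$$\hat E=h^{-1}(X_{\mathcal R_0}^\top X_{\mathcal R_0}-X_{\mathcal L_0}^\top X_{\mathcal L_0}).$$
Let $H_k$ keep the $k$ entries of $\hat E$ that are largest in absolute value, with ties broken in a fixed order, and set the other entries to zero. The candidates are $H_k+H_k^\top$ for all powers of two $1\le k\le p^2$.

One value of $a_w$ costs $O(hp^2)$ operations: form $K_w(A)$ if $h\le p$, and use the Gram matrices otherwise. There are at most $n/h$ windows of scale $h$. The thresholded search therefore costs $O(np^2\log n\log p)$ operations. Step 2 adds one eigendecomposition of order at most $p$ per boundary.

### 2.2 Tuning parameter selection

We take $\lambda=7C_1$, where $C_1$ is the absolute constant of Lemma 2. The only other input to Steps 1 and 2 is the error level $\delta$. We have not tried to optimize the constants.

## 3 Theoretical results

All results hold for finite samples. There is no restriction on $p$ or $B$ beyond the stated conditions.

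### 3.1 Assumptions

The signal-to-noise ratio of a non-zero symmetric matrix $A$ at the $j$-th jump is
$$r_j(A)=\frac{\langle A,E_j\rangle}{\|\bar\Sigma_j^{1/2}A\bar\Sigma_j^{1/2}\|_F}.$$
Let $C_0$ be a sufficiently large absolute constant. The full search needs only the following assumption.

**A1** For each $j<B$ there are $k_j\in[p^2]$, $\rho_j>0$ and a symmetric $A_j$ with $\|A_j\|_0\le k_j$ and $r_j(A_j)\ge\rho_j$, such that
$$\Delta_j\min(\rho_j^2,\Delta_j)\ge C_0\psi(k_j),\qquad \Delta_j\min(\rho_j^2,1)\ge C_0L_j .$$

For the thresholded search we replace A1 by the next two assumptions.

**A2** All eigenvalues of all $\Sigma^j$ lie in $[\phi_{\min},\phi_{\max}]$. We write $\nu=\phi_{\max}/\phi_{\min}$.

**A3** For each $j<B$, $\ \Delta_j\kappa_j^2\ge C_0\nu^3\psi(s_j)$ and $\Delta_j\min(\kappa_j^2,1)\ge C_0\nu^3L_j$.

The following lemma supplies admissible pairs $(k_j,\rho_j)$ for A1. It also relates $\kappa_j$ to the jump sizes used in earlier work.

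**Lemma 1.**

(a) *We have $\max_Ar_j(A)=\kappa_j$ and $\kappa_j^2\le\min(s_j,p)$.*

(b) *Always $r_j(D_j)\ge\kappa_j/(1+\kappa_j)$. If $M^{-1}\Sigma^j\preceq\Sigma^{j+1}\preceq M\Sigma^j$, then also $r_j(D_j)\ge\kappa_j/\sqrt M$.*

(c) *Under A2, $p\xi_{\min}^2\le\xi_j^2\le16\nu^6\kappa_j^2$.*

In particular, condition (2) with $C=4C_0$ implies A1 with $k_j=s_j$ and $\rho_j=\min(\kappa_j,1)/2$. The number $M$ only compares a block with its neighbor, and places no bound on the condition number of either.

### 3.2 Convergence of the partition boundaries

**Theorem 1.** *Let the data follow (1) with arbitrary positive definite covariance matrices. Assume A1 and use the full search. There is an event $\mathcal E$ with $\mathbb P[\mathcal E]\ge1-\delta$ on which $\hat B=B$ and $|\tilde T_j-T_j|\le\Delta_j/50$ for all $j<B$. Moreover, for every $j<B$ and every integer $t\ge1$,*
$$\mathbb P\big[\mathcal E\cap\{|\hat T_j-T_j|\ge t\}\big]\le28\exp(-c\rho_j^2t).$$

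Thus each boundary has error of order $\rho_j^{-2}$, with no factor depending on $n$, $p$, $s_j$ or $B$. By the union bound, with probability at least $1-2\delta$,
$$|\hat T_j-T_j|\le C\rho_j^{-2}\log(B/\delta)\qquad\text{for all } j<B.$$
Every boundary for which the right side is less than one is then recovered exactly.

If $M$ is bounded, the exponent is $c\kappa_j^2t$ for jumps of any size. The first condition in A1 then reads $\Delta_j\min(\kappa_j^2,\Delta_j)\gtrsim\psi(s_j)$, which allows $s_j$ to be nearly $\Delta_j^2$. Since $A_j$ need not equal $D_j$, the theorem also covers jumps that are only approximately sparse.

For well-conditioned models the search can be made fast, and the requirement $\Delta_j^2\gtrsim\psi(s_j)$ disappears.

**Theorem 2.** *Assume A2 and A3, and use the thresholded search. Then all conclusions of Theorem 1 hold with $\rho_j^2=\kappa_j^2/\nu^3$.*

Under the hypotheses of Kolar and Xing's theorem, Lemma 1(c) shows that A3 holds with $\delta=1/n$ for large $n$. Theorem 2 then gives the error $O_P(1/(p\xi_{\min}^2))$, which improves on their bound by a factor $p^2\log n$. The equality $\hat B=B$ is now part of the conclusion.

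More generally, let $\nu$ be bounded and let the graphs have degree at most $d$, where $d\ge1$. Then $s_j\le p(2d+1)$, so the first condition in A3 follows from $\Delta_j\xi_{\min}^2\gtrsim d\log p$. This allows $p\gg n$.

### 3.3 Lower bounds

Let $\mathcal P$ be a set of pairs $(\Sigma^1,\Sigma^2)$, and let $1\le t\le n/8$ be an integer. Define
$$R(t,\mathcal P)=\inf_{\hat T}\ \sup\ \mathbb P[|\hat T-T_1|\ge t].$$
The supremum is over models with $B=2$, $\Delta_1\ge n/4$ and $(\Sigma^1,\Sigma^2)\in\mathcal P$.

**Proposition 1.**

(i) *If $\mathcal P$ consists of a single pair with $M^{-1}\Sigma^1\preceq\Sigma^2\preceq M\Sigma^1$, then $R(t,\mathcal P)\ge\frac14\exp(-2M\kappa_1^2t)$.*

(ii) *Let $2\le s\le p^2$ and $0<\kappa\le1/12$. Let $\mathcal P$ contain all pairs with eigenvalues in $[1/2,2]$, $s_1\le s$ and $\kappa_1\ge\kappa$. Then $R(t,\mathcal P)\ge1/4$ whenever $t\le c\kappa^{-4}\min\{1,\psi(s)/n\}$.*

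(iii) *Let $p=2q$ with $q\ge n(n+1)$. Let $\mathcal P$ contain all pairs with $s_1\le3q$, $\kappa_1^2\ge q/9$ and $\Sigma^1/3\preceq\Sigma^2\preceq3\Sigma^1$. Then $R(t,\mathcal P)\ge1/2$.*

(iv) *Let $4\le s\le p^{1/3}$ and $0<\kappa^2\le s/64$, and let $\Delta\le n/3$ be a positive integer. Suppose that $\Delta\kappa^2\le\{\psi(s)+\log(n/\Delta)\}/336$. Consider testing $B=1$, $\Sigma^1=I$ against all models with $B=3$, eigenvalues in $[1/2,2]$, $\Delta_j\ge\Delta$, $s_j\le s$ and $\kappa_j\ge\kappa$. For every test, the two worst-case error probabilities sum to at least $1/2$.*

Part (i) shows that the exponent $\kappa_j^2t$ is optimal, up to a constant depending on $M$, for each individual pair of matrices. This holds even when the pair is known.

Part (ii) concerns the signal condition. If $\kappa\to0$, $n\kappa^2\to\infty$ and $n\kappa^2=o(\psi(s))$, it allows $t\kappa^2\to\infty$. So for vanishing jumps, $\Delta\kappa^2\gtrsim\psi(s)$ is necessary for the oracle rate at every sparsity level. Part (iv) shows that for $s\le p^{1/3}$, both $\psi(s)$ and $\log(n/\Delta)$ are needed even for detection.

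Part (iii) shows that Theorem 2 fails without an eigenvalue condition. With $q=n(n+1)$ we have $\Delta\kappa^2\asymp n^3$ and $\psi(3q)\asymp n^2\log n$, yet the boundary cannot be located. In this example, the requirement $\Delta^2\gtrsim\psi(s)$ of Theorem 1 is violated only by a logarithmic factor.

### 3.4 Correct neighborhood selection

Let $G^j$ be the graph of $\Omega^j$. Once the boundaries can be found, graph recovery reduces to the i.i.d. problem with a constant fraction of each block.

**Theorem 3.** *Let $n\ge10$, and assume the hypotheses of Theorem 1 or of Theorem 2. Suppose that the estimator in Step 3 recovers $G^j$ with probability at least $1-\eta_j$ from an i.i.d. $\mathcal N_p(0,\Sigma^j)$ sample of any size exceeding $|\mathcal B^j|/9$. Then*
$$\mathbb P[\hat B=B\text{ and }\hat G^j=G^j\text{ for all }j]\ge1-\delta-15\sum_j\eta_j .$$

For example, let all graphs have degree at most $d$, with $1\le d<p/2$. Let all non-zero partial correlations be at least $\omega$ in absolute value. With the estimator in (K4) of the Appendix, all graphs are recovered with probability at least $1-2\delta$ provided that
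$$|\mathcal B^j|\ge C\omega^{-2}\{d\log p+\log(B/\delta)\}\qquad\text{for all } j.$$
Together with Theorem 1, this removes both the eigenvalue and the incoherence assumptions from the neighborhood selection theorem of Kolar and Xing.

## 4 Conclusion

Sparse jumps in a Gaussian network can be counted and located at the oracle rate under conditions on the jumps alone. The result has several limits.

* Without A2, our search takes exponential time.
* The rotation argument relies on Gaussianity.
* We obtain optimal rates, but not sharp constants or limit laws.
* For large jumps the lower bounds cover only part of the parameter range. In particular, we have not shown that $\Delta_j\gtrsim L_j$ is necessary when $\kappa_j\gg1$.
* Our estimator differs from that of Kolar and Xing, so we do not decide their conjecture about their own estimator in high dimensions.

## 5 Proofs

### 5.1 Proof of Lemma 1

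Part (a), apart from the bound by $s_j$, and part (b) are invariant under linear changes of coordinates. Choose coordinates in which $\bar\Sigma_j=I$ and $E_j=\Gamma=\operatorname{diag}(\gamma_i)$. Then
$$\Sigma^j=(I-\Gamma)/2,\qquad\Sigma^{j+1}=(I+\Gamma)/2,\qquad D_j=4\operatorname{diag}(b_i),\qquad b_i=\frac{\gamma_i}{1-\gamma_i^2},$$
with $|\gamma_i|<1$ and $\kappa_j=\|\gamma\|_2$. The first claim of (a) is the Cauchy–Schwarz inequality. The second follows from $\kappa_j^2\le\operatorname{rank}(D_j)$.

For (b), we have $r_j(D_j)=\sum_i\gamma_ib_i/\|b\|_2$ and $\gamma_ib_i=b_i^2(1-\gamma_i^2)$. Since $(1-\gamma_i^2)^{-1}=1+\gamma_ib_i\le1+\|b\|_2$,
$$r_j(D_j)\ge\frac{\|b\|_2}{1+\|b\|_2}\ge\frac{\kappa_j}{1+\kappa_j}.$$
Under the additional hypothesis, $1-\gamma_i^2\ge4M/(1+M)^2\ge1/M$. Hence $\sum_i\gamma_ib_i\ge\|b\|_2^2/M$. Multiplying this by $\sum_i\gamma_ib_i\ge\kappa_j^2$ gives $r_j(D_j)^2\ge\kappa_j^2/M$.

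For (c), return to the original coordinates. The vector $v^j=\Omega^je_a/\Omega^j_{aa}$ has entry $1$ at position $a$ and entries $-\theta^{a,j}$ elsewhere, and $\|v^j\|_2\le\nu$. We have
$$v^j-v^{j+1}=\{D_je_a-(D_j)_{aa}v^{j+1}\}/\Omega^j_{aa},$$
so $\|\theta^{a,j+1}-\theta^{a,j}\|_2\le2\nu\phi_{\max}\|D_je_a\|_2$. Also $D_j=\Omega^jE_j\Omega^{j+1}$, so $\|D_j\|_F\le2\phi_{\max}\phi_{\min}^{-2}\kappa_j$. Squaring and summing over $a$ proves (c). ∎

### 5.2 Proof of Theorem 1

Call a window $(m,h)$ *adapted to $T_j$* if
$$\Delta_j/300<h\le\Delta_j/4\qquad\text{and}\qquad|m-T_j|\le3h/4.$$
There are at most seven such scales and two centers per scale. So at most 14 windows are adapted to $T_j$, and they are not random. Each lies in $\mathcal B^j\cup\mathcal B^{j+1}$. The boundary splits its central piece into
$$\mathcal C^-=[m-h:T_j]\qquad\text{and}\qquad\mathcal C^+=[T_j:m+h],$$
each of size at least $h/4$. Since $\Delta_j\ge C_0$, every power of two in the stated range is at least 8.

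*A uniform bound.* For each window contained in one block, apply Lemma 2 to the pair $(\mathcal L,\mathcal R)$. For each adapted window, apply it to $(\mathcal L,\mathcal C^-)$ and to $(\mathcal R,\mathcal C^+)$. Take $u=3\ell_h$ in every case. We obtain an event $\mathcal E_0$ on which all these pairs $(J_1,J_2)$ and all non-zero symmetric $A$ satisfy
$$h\,|\mu_{J_1}(K_w(A))-\mu_{J_2}(K_w(A))|\le\tfrac14\operatorname{pen}_h(\|A\|_0)\,\|K_w(A)\|_F. \tag{5}$$
The scales are powers of two with $h\le n/6$, so
$$\mathbb P[\mathcal E_0^c]\le\sum_h2\,\frac nh\Big(\frac{h\delta}n\Big)^3\le\frac\delta3 .$$
On $\mathcal E_0$, every window contained in one block has a negative score.

*Scores of adapted windows.* We claim that for an absolute constant $c_1$ and $\alpha_j=c_1\min(\rho_j,\sqrt{\Delta_j})$,
$$\mathbb P[Q_w<\alpha_j]\le\frac{\delta\Delta_j}{42n}\qquad\text{for every } w\text{ adapted to } T_j. \tag{6}$$
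Put $u=7L_j$. Then $\ell_h\le u$ and $4e^{-u}\le\delta\Delta_j/(42n)$. By A1, Lemma 3 applies to $A_j$. It gives $a_w(A_j)\ge2\alpha_j$ with probability at least $1-2e^{-u}$, for a suitable $c_1$. Again by A1,
$$\operatorname{pen}_h(k_j)^2\le\frac{300\lambda^2\{\psi(k_j)+7L_j\}}{\Delta_j}\le\frac{2400\lambda^2}{C_0}\min(\rho_j^2,\Delta_j)\le\alpha_j^2$$
when $C_0$ is large. This proves (6).

Let $\mathcal E_1$ be the event that $\mathcal E_0$ holds and that $Q_w\ge\alpha_j$ for all $j$ and all $w$ adapted to $T_j$. Since $\sum_j\Delta_j\le n$, we have $\mathbb P[\mathcal E_1]\ge1-2\delta/3$.

*The number of blocks.* Work on $\mathcal E_1$. Say that a window *covers* $T_j$ if it contains both $T_j-1$ and $T_j$. Every kept window covers some boundary.

Fix $j$, and take an adapted window with scale $h_j\in(\Delta_j/300,\Delta_j/150]$. Its score is positive. So it meets a kept window $w'$ of scale at most $h_j$, possibly itself. Every point of $w'$ is within $10h_j<\Delta_j$ of $T_j$. Therefore $w'$ covers $T_j$ and no other boundary.

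The kept windows are disjoint, so they correspond one-to-one, and in order, to the boundaries. Hence $\hat B=B$ and $|\tilde T_j-T_j|\le3h_j\le\Delta_j/50$.

It follows that $0.96\Delta_j\le\tilde\Delta_j\le1.04\Delta_j$. The pair chosen in Step 2 then satisfies
$$0.096\Delta_j<h\le0.208\Delta_j,\qquad |m-T_j|\le h/2+\Delta_j/50\le3h/4 .$$
It is therefore a window adapted to $T_j$.

*The drift in (4).* Still on $\mathcal E_1$, let $w$ be adapted to $T_j$, and use the notation of Step 2. Put
$$F=\|K\|_F,\qquad g=\mu_{\mathcal R}(K)-\mu_{\mathcal L}(K)=\hat aF/h .$$
Since $Q_w>0$, we have $\hat a\ge\operatorname{pen}_h(\|\hat A_w\|_0)$. So (5) gives
$$\mu_{\mathcal C^-}(K)\le b-g/4,\qquad\mu_{\mathcal C^+}(K)\ge b+g/4 .$$
Because $(|x|-\vartheta)_+\le x^2/(4\vartheta)$, the nuclear norm of $K-\tilde K$ is at most $F^2/(4\vartheta)=hg/32$. Clipping therefore changes each of these two means by at most $g/8$. Thus
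$$\mu_{\mathcal C^-}(\tilde K)\le b-g/8,\qquad\mu_{\mathcal C^+}(\tilde K)\ge b+g/8. \tag{7}$$

Suppose that Step 2 uses $w$ and returns $\hat T_j=T_j+r$ with $r\ge t$. By (4), $\sum_{i=T_j}^{T_j+r-1}(\tilde K_{ii}-b)\le0$. By (7), the following event then occurs:
$$\mathcal F_w^+=\Big\{\hat a\ge\alpha_j\ \text{ and }\ \min_{t\le r\le|\mathcal C^+|}\ \frac1r\sum_{i=T_j}^{T_j+r-1}\big(\tilde K_{ii}-\mu_{\mathcal C^+}(\tilde K)\big)\le-\frac g8\Big\}.$$

*The fluctuations in (4).* We bound $\mathbb P[\mathcal F_w^+]$ for a fixed adapted window, without conditioning on $\mathcal E_1$. Let $N=|\mathcal C^+|$. Replace $X_{\mathcal C^+}$ by $OX_{\mathcal C^+}$, where $O$ is an independent Haar orthogonal $N\times N$ matrix. The rows of $X_{\mathcal C^+}$ are i.i.d. centered Gaussian vectors, so the law of the data does not change.

The five Gram matrices do not change either. Hence neither do $\hat A_w$, $\hat a$, $F$, $g$ and $\vartheta$. The matrix $K$ is conjugated by the orthogonal matrix that acts as $O$ on $\mathcal C^+$ and as the identity elsewhere. The same is true of $\tilde K$, because clipping commutes with orthogonal conjugation.

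Condition on the original data, and suppose that $\hat a\ge\alpha_j$. The summands in $\mathcal F_w^+$ are now the diagonal entries of $OYO^\top$, where
$$Y=\tilde K_{\mathcal C^+\mathcal C^+}-\mu_{\mathcal C^+}(\tilde K)I .$$
This fixed matrix satisfies $\operatorname{tr}Y=0$, $\|Y\|_F\le F$ and $\|Y\|_{\rm op}\le2\vartheta=16F/\hat a$. Apply Lemma 4 to $-Y$ with $\epsilon=g/8$. Since $N\epsilon\ge\hat aF/32$, we obtain
$$\mathbb P[\mathcal F_w^+]\le\exp(-2^{-13}\alpha_j^2t).$$
The case $\hat T_j\le T_j-t$ is treated in the same way, with $\mathcal C^-$ read from right to left. A union bound over the two sides and the 14 windows gives
$$\mathbb P[\mathcal E_1\cap\{|\hat T_j-T_j|\ge t\}]\le28\exp(-2^{-13}\alpha_j^2t). \tag{8}$$

If $\rho_j^2\le\Delta_j$, then (8) is the claimed bound. If $\rho_j^2>\Delta_j$, then (8) with $t=1$ and the inequality $\Delta_j\ge C_0L_j$ give
$$\mathbb P[\mathcal E_1\cap\{\hat T_j\ne T_j\}]\le\frac{\delta\Delta_j}{3n}.$$
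Define $\mathcal E$ by removing from $\mathcal E_1$ the events $\{\hat T_j\ne T_j\}$ for these $j$. Then $\mathbb P[\mathcal E]\ge1-\delta$, and the claimed bound holds for every $j$. ∎

### 5.3 Proof of Theorem 2

It suffices to prove (6) with $\alpha_j=c\nu^{-3/2}\min(\kappa_j,\sqrt{\Delta_j})$. The remainder of §5.2 applies to either candidate set. In its last paragraph one distinguishes $\kappa_j^2\le\Delta_j$ from $\kappa_j^2>\Delta_j$ and uses $\Delta_j\ge C_0\nu^3L_j$.

The procedure is invariant under scaling of the data, so assume $\phi_{\max}=1$. Fix a window adapted to $T_j$, put $u=7L_j$, and drop the index $j$. Define
$$\bar\kappa^2=\min(\kappa^2,\Delta),\qquad k^*=s\bar\kappa^2/\kappa^2 .$$
Since $\kappa^2\le s$, we have $1\le k^*\le s$. Let $k$ be the power of two in $(k^*/2,k^*]$.

We first bound $\psi(k)$. If $\kappa^2\le\Delta$, then $k^*=s\ge s^2/p^2$. Otherwise, the inequalities $\Delta\kappa^2\ge s$ and $\kappa^2\le p$ give $k^*\ge s^2/\kappa^4\ge s^2/p^2$. In both cases $\log(ep^2/k^*)\le2\log(ep^2/s)$. Hence A3 yields
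$$\psi(k)+u\le\frac{2\bar\kappa^2}{\kappa^2}\psi(s)+u\le\frac{9\Delta\bar\kappa^2}{C_0\nu^3},\qquad
\log\frac{ep^2}k\le\frac{3\psi(s)}s\le\frac{3\Delta}{C_0}\le h. \tag{9}$$

Next we show that the $k$ largest entries of $E$ carry enough signal. By Lemma 1(b) with $M=\nu$, and because $\bar\Sigma\succeq2\nu^{-1}I$,
$$\|E\|_{(s)}\ge\frac{\langle D,E\rangle}{\|D\|_F}\ge2\nu^{-3/2}\kappa .$$
Consequently $\|E\|_{(k)}\ge\sqrt{k/s}\,\|E\|_{(s)}\ge\nu^{-3/2}\bar\kappa$.

Apply Lemma 5 to $\mathcal L_0$ and to $\mathcal R_0$. By (9), if $C_0$ is large, then with probability at least $1-2e^{-u}$,
$$\|\hat E-E\|_{(k)}\le\nu^{-3/2}\bar\kappa/4 .$$
On this event,
$$\frac{\langle H_k,E\rangle}{\|H_k\|_F}\ge\|\hat E\|_{(k)}-\|\hat E-E\|_{(k)}\ge\|E\|_{(k)}-2\|\hat E-E\|_{(k)}\ge\tfrac12\nu^{-3/2}\bar\kappa .$$
Since $\bar\Sigma\preceq2I$, the candidate $A=H_k+H_k^\top$ satisfies $r(A)\ge\nu^{-3/2}\bar\kappa/4$.

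This candidate is independent of $X_{\mathcal I}$, so Lemma 3 applies conditionally on it. Outside a further event of probability $2e^{-u}$, we get $a_w(A)\ge c\nu^{-3/2}\bar\kappa$. Finally, $\psi(\|A\|_0)\le2\psi(k)$. By (9), the penalty of $A$ is at most half of this lower bound when $C_0$ is large. The total failure probability is at most $4e^{-u}$, which proves (6). ∎

### 5.4 Proof of Theorem 3

Let $N=|\mathcal B^j|$, so that $N\ge10$. On $\mathcal E$, the midpoint used in Step 3 is within $0.02N+1$ of $(T_{j-1}+T_j)/2$, and $0.12N<h\le0.26N$. The selected dyadic interval therefore lies in $\mathcal B^j$ and is longer than $N/9$. The block contains at most $8+4+2+1=15$ such intervals, and they are not random. A union bound over these intervals and over $j$ completes the proof. ∎

## Appendix

### Technical results

The facts (K1)–(K5) are stated at the end of the Appendix.

**Lemma 2.** *There is an absolute constant $C_1$ with the following property. Let $w=(m,h)$ be a window. Let $J_1,J_2\subset\mathcal I$ be disjoint subsets of one block, with $|J_1|=h$ and $|J_2|\ge h/4$. For $u\ge0$, with probability at least $1-e^{-u}$, every non-zero symmetric $A$ satisfies*
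$$h\,|\mu_{J_1}(K_w(A))-\mu_{J_2}(K_w(A))|\le C_1\sqrt{\frac{\psi(\|A\|_0)+u}h}\ \|K_w(A)\|_F .$$

*Proof.* Put $J=J_1\cup J_2$ and $N=|J|\ge h$. Let $H$ be the diagonal matrix indexed by $J$ with entries $1$ on $J_1$ and $-h/|J_2|$ on $J_2$. Then $\operatorname{tr}H=0$ and $\|H\|_{\rm op}\le4$.

Fix $S\subset[p]^2$ of size $k$. Let $\mathcal V$ be the span of the identity and of the matrices $X_JAX_J^\top$ with $A$ symmetric and supported in $S$. Its dimension is at most $k+1$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$. For such $A$, the submatrix $K_w(A)_{JJ}$ lies in $\mathcal V$. So the left side in the lemma equals
$$|\langle H,K_w(A)_{JJ}\rangle|\le\|\Pi H\|_F\,\|K_w(A)\|_F .$$

Let $O$ be an independent Haar element of $SO(N)$. Replacing $X_J$ by $OX_J$ preserves its law and replaces $\mathcal V$ by $O\mathcal VO^\top$. Hence $\|\Pi H\|_F$ has the law of $f(O)=\|\Pi(O^\top HO)\|_F$. Condition on $X_J$.

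The map $O\mapsto O^\top HO$ is 8-Lipschitz, and it has mean zero because $\operatorname{tr}H=0$. By (K1), its coordinates in an orthonormal basis of $\mathcal V$ have variance at most $C/N$. Thus $\mathbb Ef\le C\sqrt{k/N}$. Applying (K1) to $f$ gives, for $v\ge1$,
$$\mathbb P\big[f>C\sqrt{(k+v)/h}\big]\le e^{-v}.$$
Take $v=u+2\psi(k)$ and sum over $S$ and $k$. The total failure probability is at most $e^{-u}\sum_ke^{-\psi(k)}\le e^{-u}$. ∎

**Lemma 3.** *Let $w$ be adapted to $T_j$, and let $A$ be a fixed symmetric matrix with $r=r_j(A)>0$. If $2\le u\le h$ and $hr^2\ge Cu$, then $a_w(A)\ge c\min(r,\sqrt h)$ with probability at least $1-2e^{-u}$.*

*Proof.* After a linear change of coordinates and a rescaling of $A$, we may assume $\bar\Sigma_j=I$ and $\|A\|_F=1$. Write $X=X_{\mathcal I}$ and $W=XAX^\top$. Every row of $X$ has covariance at most $I$. The matrix $\mathbb EW$ is diagonal, and its diagonal is constant apart from an increase by $r$ at $T_j$.

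The function $\|XA\|_F$ is 1-Lipschitz in $X$ and has second moment at most $4h$. By (K2), its $L^u$ norm is at most $C\sqrt h$. For symmetric $H$, the gradient of $\langle H,W\rangle$ in $X$ is $2HXA$. Therefore both
$$f_1=h\{\mu_{\mathcal R}(W)-\mu_{\mathcal L}(W)\}\qquad\text{and}\qquad f_2=\|W-\mathbb EW\|_F$$
have gradient of norm at most $2\|XA\|_F$. By (K2) and Markov's inequality, each is within $C\sqrt{uh}$ of its mean with probability at least $1-e^{-u}$.

We have $\mathbb Ef_1=hr$. Every entry of $W$ has variance at most 2, so $\mathbb Ef_2\le4\sqrt2\,h$. With probability at least $1-2e^{-u}$, it follows that $f_1\ge hr/2$ and $f_2\le Ch$.

Finally, $\|K_w(A)\|_F=\min_z\|W-zI\|_F\le f_2+r\sqrt h$. So
$$a_w(A)\ge\frac{hr/2}{Ch+r\sqrt h}\ge c\min(r,\sqrt h).\qquad∎$$

The next proof uses a classical comparison between Haar and Gaussian matrices; see Tropp (2012).

**Lemma 4.** *Let $Y$ be a symmetric $N\times N$ matrix with trace zero. Let $O$ be Haar orthogonal, and put $y_i=(OYO^\top)_{ii}$. For $t\in[N]$ and $\epsilon>0$,*
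$$\mathbb P\Big[\max_{t\le r\le N}\frac1r\sum_{i\le r}y_i\ge\epsilon\Big]\le\exp\Big(-\frac t8\min\Big\{\frac{N^2\epsilon^2}{\|Y\|_F^2},\frac{N\epsilon}{\|Y\|_{\rm op}}\Big\}\Big).$$

*Proof.* We may assume $Y\ne0$. The $y_i$ are exchangeable, so their running averages form a reverse martingale. By Doob's inequality, for $\eta>0$ the probability is at most $e^{-\eta t\epsilon}\,\mathbb E\exp(\eta\sum_{i\le t}y_i)$.

Let $G$ be an $N\times t$ standard Gaussian matrix, with polar decomposition $G=U(G^\top G)^{1/2}$. The factor $U$ is a uniform orthonormal frame, independent of $G^\top G$. Therefore $\sum_{i\le t}y_i$ has the law of
$$\operatorname{tr}(U^\top YU)=\mathbb E[\operatorname{tr}(G^\top YG)/N\mid U].$$
We use Jensen's inequality, the identity $\operatorname{tr}Y=0$, and the bound $-\frac12\log(1-2x)\le x+2x^2$ for $|x|\le1/4$. For $\eta\le N/(4\|Y\|_{\rm op})$ they give
$$\mathbb E\exp\Big(\eta\sum_{i\le t}y_i\Big)\le\det(I-2\eta Y/N)^{-t/2}\le\exp(2t\eta^2\|Y\|_F^2/N^2).$$
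Now take $\eta=\min\{N^2\epsilon/(4\|Y\|_F^2),\,N/(4\|Y\|_{\rm op})\}$. ∎

**Lemma 5.** *Let $X$ have $h$ independent $\mathcal N_p(0,\Sigma)$ rows, with $0\prec\Sigma\preceq I$. Let $k\in[p^2]$ satisfy $\log(ep^2/k)\le h$, and let $2\le u\le h$. With probability at least $1-e^{-u}$,*
$$\|X^\top X/h-\Sigma\|_{(k)}\le C\sqrt{\{\psi(k)+u\}/h}.$$

*Proof.* Put $Z=X^\top X-h\Sigma$, $f=\|Z\|_{(k)}$ and $q=2\log(ep^2/k)\in[2,2h]$. Bernstein's inequality gives $\|Z_{ab}\|_{L^q}\le C\sqrt{hq}$. By Hölder's inequality,
$$\mathbb Ef\le k^{1/2-1/q}\Big(\sum_{a,b}\mathbb E|Z_{ab}|^q\Big)^{1/q}\le C\sqrt k\,(p^2/k)^{1/q}\sqrt{hq}\le C\sqrt{h\psi(k)}.$$

The function $f$ is the maximum of $\langle H,Z\rangle$ over $\|H\|_F\le1$, $\|H\|_0\le k$. Its gradient, where it exists, is $X(H+H^\top)$ for a maximizing $H$. Each row and column of $H$ has at most $k$ non-zero entries. So the gradient has norm at most $2\sigma$, where $\sigma$ is the largest operator norm of a submatrix formed by $\min(k,p)$ columns of $X$.

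There are at most $e^{\psi(k)}$ such submatrices. By (K3) and a union bound, $\|\sigma\|_{L^u}\le C\sqrt{h+\psi(k)}$. By (K2),
$$\|f\|_{L^u}\le C\sqrt{h\psi(k)}+C\sqrt{u\{h+\psi(k)\}}\le C\sqrt{h\{\psi(k)+u\}}.$$
Markov's inequality completes the proof. ∎

The last lemma is a special case of known results on image measures (Davydov et al., 1998). We include the short proof.

**Lemma 6.** *Let $z$ have a density on an open subset of $\mathbb R^a$. Let $\Phi$ and $\Psi$ be smooth maps from that set to $\mathbb R^b$, and suppose that the derivative of $\Phi$ has rank $b$ almost everywhere. Then the law of $\Phi(z)+\eta\Psi(z)$ converges to that of $\Phi(z)$ in total variation as $\eta\to0$.*

*Proof.* By $L^1$ approximation and a partition of unity, it suffices to treat a continuous density supported inside a small ball around a point of rank $b$. Choose a linear map $P$ into $\mathbb R^{a-b}$ such that $(\Phi,P)$ has invertible derivative at that point. If the ball and $\eta$ are small, then $(\Phi+\eta\Psi,P)$ is a diffeomorphism of the ball onto its image.

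By the implicit function theorem and the change of variables formula, the image densities converge pointwise on the image of the ball under $(\Phi,P)$. That set carries all of the limiting mass, so Scheffé's lemma gives convergence in total variation. Discarding the last $a-b$ coordinates preserves this convergence. ∎

### Proof of Proposition 1

For (i)–(iii), put $\tau=\lceil n/4\rceil+1$ and compare $T_1=\tau$ with $T_1=\tau+2t$. Both choices have $\Delta_1\ge n/4$. Given a prior on $\mathcal P$, let $\mathbb P_\tau$ and $\mathbb P_{\tau+2t}$ be the two marginal laws of the data. An estimator with error less than $t$ distinguishes the two choices. Hence
$$R(t,\mathcal P)\ge\tfrac12\{1-\operatorname{TV}(\mathbb P_\tau,\mathbb P_{\tau+2t})\}. \tag{10}$$

**Part (i).** In the notation of §5.1, the two Kullback–Leibler divergences between the blocks sum to
$$\tfrac12\langle D_1,E_1\rangle=2\sum_i\frac{\gamma_i^2}{1-\gamma_i^2}\le2M\kappa_1^2 .$$
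So one of them is at most $M\kappa_1^2$. The two laws of the data differ in $2t$ observations. The claim follows from (10) and the Bretagnolle–Huber inequality in (K5).

**Part (ii).** Put $N=\binom p2$, $k=\min(\lfloor s/2\rfloor,N)$, $g=\lfloor N/k\rfloor$ and $\zeta=3\kappa\le1/4$. Form $k$ disjoint groups of $g$ node pairs. Independently in each group, choose a uniform pair and a uniform sign. Let $V$ be the symmetric matrix with entries $\pm\zeta/\sqrt{2k}$ at the chosen pairs and zero elsewhere, so that $\|V\|_F=\zeta$. Take $\Omega^1=I$ and $\Omega^2=I+V$. Then $\kappa_1\ge\zeta/(2+\zeta)\ge\kappa$, and the pair lies in $\mathcal P$.

We first show that the prior is sub-Gaussian. For $v\in\mathbb R^g$ with $r=\|v\|_2$,
$$\frac1g\sum_i\cosh v_i\le1+\frac{\cosh r-1}g\le\exp\frac{2r^2}{\log(eg)}.$$
The first inequality follows from the power series. For the second, use $\cosh r\le e^r$ if $r\ge\frac12\log(eg)$, and use $\cosh r-1\le r^2e^r/2$ otherwise. Since $k\log(eg)\ge c\psi(s)$, every symmetric $H$ satisfies
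$$\log\mathbb Ee^{\langle H,V\rangle}\le C\zeta^2\|H\|_F^2/\psi(s).$$

Let $p_V$ be the density of $\mathcal N_p(0,(I+V)^{-1})$. Let $\pi$ be the posterior of $V$ after at most $n$ observations from $p_V$, and let $\bar V$ be its mean. Apply the variational inequality in (K5) to $\langle H,V\rangle$ and optimize over $H$. This gives
$$\|\bar V\|_F^2\le C\zeta^2\operatorname{KL}(\pi\,\|\,\text{prior})/\psi(s).$$
The expected divergence on the right is the mutual information between $V$ and the observations. It is at most $n\max_V\operatorname{KL}(p_V\|p_0)\le Cn\zeta^2$. Therefore
$$\mathbb E\|\bar V\|_F^2\le Cn\zeta^4/\psi(s). \tag{11}$$

Put $F_V=V(I+V)^{-1}$, so that $\|F_V-V\|_F\le C\zeta^2$. A Gaussian integral and the series for the log-determinant give
$$\int\frac{p_Vp_{V'}}{p_0}=\det(I-F_VF_{V'})^{-1/2}\le1+\tfrac12\langle F_V,F_{V'}\rangle+C\zeta^4 .$$
Average over independent $V,V'\sim\pi$. The $\chi^2$ divergence of the posterior predictive density from $p_0$ is then at most $\|\bar V\|_F^2+C\zeta^4$. The same bound holds for its Kullback–Leibler divergence.

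Now apply the chain rule, revealing the observations from $x_n$ down to $x_1$. The conditional laws under $\mathbb P_\tau$ and $\mathbb P_{\tau+2t}$ differ only at the $2t$ indices in $[\tau:\tau+2t]$. There they are the predictive density and $p_0$, respectively. By (11),
$$\operatorname{KL}(\mathbb P_\tau\|\mathbb P_{\tau+2t})\le Ct\kappa^4\{1+n/\psi(s)\}\le1/2$$
when $c$ is small. Pinsker's inequality and (10) prove (ii).

**Part (iii).** Write an observation as $(u,v)\in\mathbb R^q\times\mathbb R^q$. In block $j$, let $v=\Theta^ju+\varepsilon$, where $u$ and $\varepsilon$ are independent standard Gaussian vectors. Take
$$\Theta^1=\eta^{-1}\Lambda^{-1}S,\qquad\Theta^2=\Theta^1+\Lambda .$$
Here $\eta>0$, $S$ is antisymmetric, and $\Lambda=\operatorname{diag}(d_a)$ with $1/2<d_a<1$.

The precision matrix of block $j$ has quadratic form $\|u\|_2^2+\|v-\Theta^ju\|_2^2$. Since $u^\top Su=0$, the two forms differ by $u^\top\Lambda^2u-2u^\top\Lambda v$. Thus $s_1=3q$.

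In the coordinates $(u,v-\Theta^1u)$, the first covariance is $I$. The second is a direct sum of the blocks
$$\begin{pmatrix}1&d_a\\d_a&1+d_a^2\end{pmatrix}.$$
Their eigenvalues lie in $[1/3,3]$, and $\kappa_1^2=\sum_a2d_a^2/(4+d_a^2)\ge q/9$. So the pair lies in $\mathcal P$.

Give the free entries of $S$ a standard Gaussian prior, and give $d$ an independent uniform prior. Let $U,V,W$ be the $n\times q$ matrices with rows $u_i^\top,v_i^\top,\varepsilon_i^\top$. Let $P_{T_1}$ be the diagonal projection onto the rows of the second block. Observing the data is equivalent to observing $U$ and
$$\eta V=US^\top\Lambda^{-1}+\eta(P_{T_1}U\Lambda+W).$$

We claim that the derivative of $\Phi_U(S,d)=US^\top\Lambda^{-1}$ in $(S,d)$ is onto $\mathbb R^{n\times q}$ for almost every $(U,S,d)$. Its minors are rational functions of $(U,S,d)$, so it suffices to find one point where it is onto.

Take $\Lambda=I$. For each $1\le i\le l\le n$, reserve two columns $a,a'$, which is possible because $q\ge n(n+1)$. Set
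$$U_a=e_i,\qquad U_{a'}=e_l,\qquad S_{aa'}=-S_{a'a}=1,$$
where $U_a$ denotes column $a$. Let all remaining entries be zero. Then $U$ has rank $n$, and $(US^\top)_a=e_l$.

Suppose that $Y$ is orthogonal to the range of the derivative. Variations in $S$ show that $U^\top Y$ is symmetric. Since $U$ has rank $n$, this forces $Y=ZU$ with $Z$ symmetric. Variation in $d_a$ then gives
$$0=Y_a^\top(US^\top)_a=Z_{il}.$$
Hence $Z=0$, which proves the claim.

By Lemma 6, for almost every $(U,W)$, the conditional law of $\eta V$ converges in total variation to that of $\Phi_U(S,d)$ as $\eta\to0$. The limit does not depend on $T_1$. By dominated convergence, $\operatorname{TV}(\mathbb P_\tau,\mathbb P_{\tau+2t})\to0$. Now (10) proves (iii).

**Part (iv).** Put $k=\lfloor s/4\rfloor\ge s/7$, $g=\lfloor p/(2k)\rfloor\ge p/(4k)$ and $\beta^2=2\kappa^2/k\le1/4$. Fix $kg$ pairs of nodes with no node in common, and divide them into $k$ groups of size $g$. Choose one pair uniformly and independently from each group. Let $\Sigma$ equal $I$ apart from correlation $\beta$ on the chosen pairs. The jump between $I$ and $\Sigma$ has sparsity $4k\le s$ and squared size at least $k\beta^2/2=\kappa^2$.

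Take $\lfloor n/\Delta\rfloor$ consecutive intervals of length $\Delta$ in $[n]$, and discard the first and the last. This leaves $N\ge n/(4\Delta)$ intervals. Use covariance $\Sigma$ on a uniformly chosen one, and covariance $I$ elsewhere.

Consider two independent draws from this prior. If their intervals differ, the product of their likelihood ratios has null expectation 1. Otherwise the expectation is $(1-\beta^2)^{-\Delta H}$, where $H\sim\operatorname{Bin}(k,1/g)$ counts their common pairs. With $v=2\beta^2\Delta$, the divergence of the mixture from the null therefore satisfies
$$\chi^2\le\frac1N\Big\{\Big(1+\frac{e^v-1}g\Big)^k-1\Big\}.$$

If $\psi(s)\le\log(n/\Delta)$, then $kv\le\frac1{42}\log(n/\Delta)$. Hence $\chi^2\le\{(n/\Delta)^{1/42}-1\}/N\le4/42$.

Otherwise $v\le\psi(s)/(42k)\le\frac13\log p$. Then $ke^v/g\le4k^2p^{-2/3}\le1/4$, and so $\chi^2\le e^{1/4}-1$.

In both cases the total variation distance is at most $1/2$, which proves (iv). ∎

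### A collection of known results

**(K1)** (Anderson et al., 2010, Theorem 4.4.27.) Let $O$ be Haar distributed on $SO(N)$, with $N\ge3$. If $f$ is $L$-Lipschitz for the Frobenius norm, then $\mathbb P[|f(O)-\mathbb Ef(O)|\ge x]\le2\exp(-cNx^2/L^2)$.

**(K2)** (Pisier, 1986, Theorem 2.2.) Let $Z$ be a centered Gaussian vector with positive definite covariance at most $I$. Let $f$ be locally Lipschitz with $f(Z)$ integrable. For $q\ge2$,
$$\|f(Z)-\mathbb Ef(Z)\|_{L^q}\le C\sqrt q\,\big\|\,\|\nabla f(Z)\|_2\big\|_{L^q}.$$

**(K3)** (Davidson and Szarek, 2001, Theorem II.13.) An $a\times b$ standard Gaussian matrix $G$ satisfies $\mathbb P[\|G\|_{\rm op}\ge\sqrt a+\sqrt b+x]\le e^{-x^2/2}$.

**(K4)** (Misra et al., 2020, Theorem 1.) Consider a Gaussian graphical model of degree at most $d$ whose non-zero partial correlations are at least $\omega$ in absolute value. Given $d$ and $\omega$, the algorithm DICE recovers the graph with probability at least $1-\eta$ from more than $2d+192\omega^{-2}d\log p+64\omega^{-2}\log(4d/\eta)$ i.i.d. samples.

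**(K5)** (Tsybakov, 2009, Chapter 2.) Any two probability measures satisfy
$$\operatorname{TV}\le\sqrt{\operatorname{KL}/2},\qquad 1-\operatorname{TV}\ge\tfrac12e^{-\operatorname{KL}},\qquad\operatorname{KL}\le\chi^2,\qquad\operatorname{TV}\le\tfrac12\sqrt{\chi^2}.$$
The first two are the Pinsker and Bretagnolle–Huber inequalities. We also use the Donsker–Varadhan variational inequality, $\mathbb E_\pi f\le\operatorname{KL}(\pi\|\pi_0)+\log\mathbb E_{\pi_0}e^f$.
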